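# Spurious least-squares minimizers of generalized semi-symmetric tensor equations: the role of parity for generic coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized semi-symmetric tensor equations are commonly solved by minimizing the squared residual. This paper asks for which coefficient tensors that reformulation has no spurious local minimizers whenever the equation is solvable, and how many such minimizers are forced otherwise. Let the order $m\ge3$ be odd and the dimension $n$ be large. For every leading tensor outside a proper algebraic set, and for arbitrary lower-order tensors, we find an open set of right-hand sides with at least $2^{\sqrt n/1000}$ solutions and as many nondegenerate spurious local minimizers. For all $m\ge3$, $n\ge2$ and generic coefficients, spurious minimizers are absent for all solvable right-hand sides exactly when the Jacobian is nowhere singular, and this occurs only for even $m$. Finally, a published test family is shown to have a single stationary point for even $m$, and exponentially many spurious minimizers for each fixed odd $m$ as $n\to\infty$.

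**Keywords:** generalized tensor equations; semi-symmetric tensors; nonlinear least squares; spurious local minimizers; limited-memory BFGS method

**Mathematics Subject Classification:** 90C26, 15A69, 65H10

## 1. Introduction

Generalized semi-symmetric tensor equations (GSTEs) have the form

$$P(x):=\mathcal A_mx^{m-1}+\mathcal A_{m-1}x^{m-2}+\cdots+\mathcal A_2x=b, \tag{1}$$

where $\mathcal A_r$ is a real $n$-dimensional tensor of order $r$ that is symmetric in its last $r-1$ indices. A standard way to solve (1) is to minimize

$$f(x)=\tfrac12\|F(x)\|^2,\qquad F(x)=P(x)-b. \tag{2}$$

Lv and Ma [2] applied a Levenberg–Marquardt method to the homogeneous equation. Yan et al. [3] showed that a condition on $\mathcal A_m$ alone makes (1) solvable for every $b$. Xu, Liu and Cao [1] minimized (2) by a modified limited-memory BFGS (ML-BFGS) method with a cautious update, and proved that the gradients have lower limit zero. Mannel [4] obtained stationarity of all cluster points for another cautious L-BFGS method.

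Stationarity does not mean that (1) has been solved. Remark 4.1 of [1] closes this gap by assuming a nonsingular Jacobian. The experiments of [1] make (1) solvable by prescribing a solution, treat odd and even orders alike, and leave uniqueness open. This suggests a question. *For which coefficient tensors is (2) free of spurious local minimizers whenever (1) is solvable, and how many must occur otherwise?*

Several earlier results are related. Zhang, Lavaei and Baldick [5] studied spurious minimizers of the quadratic systems in power networks, and Josz et al. [6] studied classes of functions that have none. Edelman and Kostlan [7] gave formulas for the mean number of real zeros of random systems. Such means can be exponentially large, but they do not exclude an open set of well-behaved tensors. Karasev [8] proved that, in certain dimensions, every continuous map from a real projective space to the Euclidean space of the same dimension has a fibre whose size is at least linear in the dimension. Pukhlikov [9] showed that the largest complex multiplicity occurring in codimension $n$ among square systems is $\exp(\Theta(\sqrt n))$. We know of no earlier lower bound on the number of spurious minimizers that holds for almost every tensor.

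This paper proves the following results.

- Let $m\ge3$ be odd and $n$ be large. For a generic $\mathcal A_m$ and **all** lower-order tensors, an open set of right-hand sides has at least $2^{\sqrt n/1000}$ solutions and as many nondegenerate spurious minimizers (Theorem 4.1).
- For $m\ge3$, $n\ge2$ and generic coefficients, a nowhere singular Jacobian is necessary, as well as sufficient, for excluding spurious minimizers at all solvable right-hand sides. This alternative occurs only for even $m$ (Theorem 4.2).
- For fixed odd $m$ and $n\to\infty$, Example 1 of [1], with its own right-hand side, has exponentially many spurious minimizers. For even $m$ it has none (Theorem 5.1).

Each nondegenerate spurious minimizer attracts ML-BFGS from an open set of starting points when the step sizes are bounded (Corollary 4.1).

Section 2 gives definitions and a local reduction. Section 3 constructs many spurious minimizers from an almost arbitrary quadratic map. Section 4 shows that odd order forces a singularity at which this construction applies. Section 5 treats the test problem, and Section 6 concludes.

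## 2. Preliminaries

Put $d=m-1\ge2$. Semi-symmetric tensors of order $r$ correspond bijectively to homogeneous polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree $r-1$. We call $A(x)=\mathcal A_mx^d$ the *leading map* and write $J=DP$. A *quadratic map* is homogeneous of degree two. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\Pi_W$ is the orthogonal projection onto $W$.

**Definition 2.1.** Let $F$ be a smooth map between Euclidean spaces of equal dimension, and let $f=\frac12\|F\|^2$. A zero of $F$ is *regular* if $DF$ is invertible there. A local minimizer of $f$ is *spurious* if it is not global. A *trap* is a point with $F\ne0$, $\nabla f=0$ and $\nabla^2f\succ0$. The map $F$ has *type $N$* if it has at least $N$ regular zeros and at least $N$ traps.

If $F$ has a zero, then every trap is a spurious local minimizer.

**Definition 2.2.** A property holds *generically* if it holds outside a proper real algebraic subset of the coefficient space.

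A property that defines a dense semialgebraic set holds generically [10, Section 2.8]. The properties used below are semialgebraic by the Tarski–Seidenberg theorem.

**Definition 2.3.** A point $x_0$ is a *fold* of $F$ if $\ker DF(x_0)$ is a line $\mathbb Rv$ and some unit vector $w\perp\operatorname{range}DF(x_0)$ satisfies $w^\top D^2F(x_0)(v,v)>0$. We call $w$ the *normal* of the fold.

**Lemma 2.1.** *Regular zeros and traps are preserved by smooth changes of the variable and by multiplying $F$ by a nonzero scalar. They persist under perturbations of $F$ that are locally $C^2$-small.*

*Proof.* At a stationary point, a change of variable transforms the Hessian by a congruence. Persistence follows from the implicit function theorem, applied to $F$ and to $\nabla f$. ∎

The next lemma is a scaled Lyapunov–Schmidt reduction that respects the Euclidean norm.

**Lemma 2.2.** *Let $F_\varepsilon=F+\varepsilon E_1+\varepsilon^2E_2+O(\varepsilon^3)$ be smooth in $(x,\varepsilon)$, with $F(x_0)=E_1(x_0)=0$. Put $V=\ker DF(x_0)$ and $W=(\operatorname{range}DF(x_0))^\perp$, and define $\Phi:V\to W$ by*

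$$\Phi(z)=\Pi_W\left[\tfrac12D^2F(x_0)(z,z)+DE_1(x_0)z+E_2(x_0)\right].$$

*For small $\varepsilon>0$, any finite collection of regular zeros and traps of $\Phi$ gives equally many of each kind for $F_\varepsilon$. These points tend to $x_0$ as $\varepsilon\to0$.*

*Proof.* For $z\in V$ and $u\in V^\perp$, Taylor's formula gives

$$\varepsilon^{-2}F_\varepsilon(x_0+\varepsilon z+\varepsilon^2u)\longrightarrow DF(x_0)u+\tfrac12D^2F(x_0)(z,z)+DE_1(x_0)z+E_2(x_0)$$

in $C^2$ on compact sets. The map $DF(x_0):V^\perp\to W^\perp$ is invertible, so the $W^\perp$-component $\rho$ of the limit can replace $u$ as a coordinate. The limit becomes $(\rho,\Phi(z))$, whose squared norm is $\|\rho\|^2+\|\Phi(z)\|^2$. Now apply Lemma 2.1. ∎

**Corollary 2.1.** *Let $F_\delta=F+\delta E+O(\delta^2)$ be smooth in $(x,\delta)$, and let $x_0$ be a zero of $F$ that is a fold with normal $w$. For small $\delta>0$, the map $F_\delta$ has a trap near $x_0$ if $w^\top E(x_0)>0$, and a regular zero near $x_0$ if $w^\top E(x_0)<0$.*

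*Proof.* Take $\delta=\varepsilon^2$ in Lemma 2.2. The reduced map is $\tau\mapsto\sigma\tau^2+w^\top E(x_0)$ with $\sigma>0$. ∎

## 3. Construction of traps from a quadratic map

We first normalize a quadratic map by the minimal-norm argument of Kempf and Ness [11]. Recall that the resultant of $p$ quadratic forms in $p$ variables is a polynomial in their coefficients. It is invariant under $SL_p\times SL_p$ and vanishes exactly when the forms have a common nonzero complex zero [12, Chapter 13].

**Lemma 3.1.** *Let $Q:\mathbb R^p\to\mathbb R^p$ be quadratic with nonzero resultant. The closure of $\{C\,Q(G\,\cdot):C,G\in GL_p(\mathbb R)\}$ contains a map $(x^\top S_ax)_{a=1}^p$, with $S_a$ symmetric, such that*

$$\operatorname{tr}(S_aS_c)=\delta_{ac},\qquad \sum_{a=1}^pS_a^2=I,\qquad \operatorname{tr}S_a=0\quad(a<p). \tag{3}$$

*Proof.* The resultant is constant on the closure of the real $SL_p\times SL_p$-orbit of $Q$, so this closure does not contain $0$. Choose a point in it that minimizes $\sum_a\|S_a\|^2$. Differentiate along $C=e^{tZ}$ and along $G=e^{tZ}$, where $Z$ is symmetric and traceless. This gives

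$$\sum_{a,c}Z_{ac}\operatorname{tr}(S_aS_c)=0,\qquad \operatorname{tr}\Big(Z\sum_aS_a^2\Big)=0.$$

Hence $(\operatorname{tr}S_aS_c)_{a,c}$ and $\sum_aS_a^2$ are positive multiples of $I$. They have equal traces, so one rescaling gives the first two identities in (3). An orthogonal $C$ preserves both identities and can rotate the vector $(\operatorname{tr}S_a)_a$ onto the last axis. ∎

We use the following formula [7, Theorem 7.1]. Let $U\subset S^j$ be open, let $\varphi:U\to\mathbb R^s\setminus\{0\}$ be smooth, and let $C$ be a $j\times s$ standard Gaussian matrix. Then

$$\mathbb E\,\#\{z\in U:C\varphi(z)=0\}=\frac{2}{\operatorname{vol}(S^j)}\int_U\operatorname{Jac}\frac{\varphi}{\|\varphi\|}, \tag{4}$$

where $\operatorname{Jac}$ is the square root of the Gram determinant of the derivative. These zeros are almost surely regular, because $(z,C)\mapsto C\varphi(z)$ is a submersion. We also use the Gaussian Poincaré inequality $\operatorname{Var}Y\le\mathbb E\|\nabla Y\|^2$.

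**Lemma 3.2.** *Let $p$ exceed an absolute constant, and put $j=\lfloor p/100\rfloor$. For every quadratic $Q:\mathbb R^p\to\mathbb R^p$ with nonzero resultant, there are $C\in\mathbb R^{j\times p}$, $G\in\mathbb R^{p\times j}$ and $y\in\mathbb R^p$ such that $z\mapsto CQ(y+Gz)$ has at least $(5/4)^j$ regular real zeros.*

*Proof.* The conclusion is open in $Q$ and invariant under $GL_p\times GL_p$. It therefore suffices to prove it for a map satisfying (3). Put $s=p-1$ and $q(x)=(x^\top S_ax)_{a\le s}$.

Let $\Gamma=(\zeta_0,\ldots,\zeta_j)\in\mathbb R^{p\times(j+1)}$ and $C\in\mathbb R^{j\times s}$ be independent standard Gaussian matrices. Let $Z$ count the regular zeros of $Cq(\Gamma z)$ in $\mathbb{RP}^j$ at which $q(\Gamma z)\ne0$. Let $M$ be the matrix with rows $(S_a\zeta_0)^\top$, $a\le s$, so that $Dq(\zeta_0)=2M$. Apply (4) conditionally on $\Gamma$ and then use the rotation invariance of $\Gamma$. This yields

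$$\mathbb EZ=\mathbb E\prod_{l=1}^j\frac{2\rho_l}{\|q(\zeta_0)\|},\qquad \rho_l=\operatorname{dist}\big(M\zeta_l,\ \operatorname{span}\{q(\zeta_0),M\zeta_1,\ldots,M\zeta_{l-1}\}\big). \tag{5}$$

Put $\Sigma=\sum_{a\le s}S_a^2$. Then $0\preceq\Sigma\preceq I$ and $\operatorname{tr}\Sigma=s$. Hence $\|M\|^2=\zeta_0^\top\Sigma\zeta_0$ has mean $s$ and variance at most $2s$. For any square matrix $K$ we have $\mathbb E(\zeta_0^\top K\zeta_0)^2\le(\operatorname{tr}K)^2+2\|K\|^2$. Therefore

$$\mathbb E\|MM^\top\|^2=\sum_{a,c\le s}\mathbb E(\zeta_0^\top S_aS_c\zeta_0)^2\le s+2\operatorname{tr}\Sigma^2\le3s.$$

The variable $Y=\|q(\zeta_0)\|^2$ has mean $2s$ and gradient $4M^\top q(\zeta_0)$. The Poincaré and Cauchy–Schwarz inequalities give

$$\operatorname{Var}Y\le16\,\mathbb E\big(\|MM^\top\|\,Y\big)\le16\sqrt{3s}\,\big(4s^2+\operatorname{Var}Y\big)^{1/2},$$

so $\operatorname{Var}Y=O(s^{3/2})$. By the inequalities of Chebyshev and Markov, for large $p$ the event

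$$Y\le2.01s,\qquad \|M\|^2\ge0.99s,\qquad \|MM^\top\|\le2\sqrt s \tag{6}$$

has probability at least $1/5$.

Fix $\zeta_0$ satisfying (6), and condition on $\zeta_1,\ldots,\zeta_{l-1}$. Then $\rho_l=\|(I-\Pi)M\zeta_l\|$ for a fixed orthogonal projection $\Pi$ of rank at most $j$. The conditional moments satisfy

$$\mathbb E\rho_l^2=\|M\|^2-\operatorname{tr}(\Pi MM^\top)\ge0.99s-2\sqrt{js},\qquad \operatorname{Var}\rho_l\le\|MM^\top\|\le2\sqrt s.$$

Thus $(\mathbb E\rho_l)^2\ge0.789s$ for large $p$. Successive conditioning in (5) gives

$$\mathbb EZ\ge\frac15\left(\frac{4\cdot0.789}{2.01}\right)^{j/2}\ge\frac15(1.57)^{j/2}\ge(5/4)^j$$

for large $p$. Choose a realization with $Z\ge(5/4)^j$ and an affine chart of $\mathbb{RP}^j$ containing that many of the zeros. Appending a zero column to $C$ completes the proof. ∎

One additional variable converts regular zeros into traps. For an integer $k$, define

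$$p(k)=\lceil k/2\rceil-1,\qquad N(k)=\left\lfloor\tfrac12(5/4)^{\lfloor p(k)/100\rfloor}\right\rfloor. \tag{7}$$

**Lemma 3.3.** *Let $V$ and $W$ be Euclidean spaces of dimension $k$, where $k$ exceeds an absolute constant. For a dense set of quadratic maps $Q:V\to W$, there are subspaces $V'\subset V$ and $W'\subset W$ of equal dimension and an affine map $\Lambda:V'\to W'$ such that $\Pi_{W'}Q|_{V'}+\Lambda$ has type $N(k)$.*

*Proof.* Start with any $Q$, and write $p=p(k)$, $N=N(k)$. Consider the unit vectors $w\in W$ for which the form $w^\top Q$ has more than $k/2$ positive eigenvalues. This set is open and disjoint from its antipodal image. Since the sphere is connected, the two sets do not cover it. Hence some form $w_0^\top Q$ has at most $k/2$ eigenvalues of each sign, and so vanishes on a subspace of dimension $p+1$.

Write this subspace as $V_1\oplus\mathbb Rv_0$. After an arbitrarily small change of the $w_0$-component of $Q$,

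$$w_0^\top Q(z+tv_0)=\sigma t^2\qquad(z\in V_1,\ t\in\mathbb R)$$

for some $\sigma>0$. Choose a $p$-dimensional subspace $W_1\subset W$ orthogonal to $w_0$. After a small change of the $W_1$-component, $\Pi_{W_1}Q|_{V_1}$ has nonzero resultant.

Apply Lemma 3.2 to this map. Since a regular zero exists, $C$ and $G$ have rank $j$. Let $V_2\subset V_1$ be the range of $G$, and let $W_2\subset W_1$ be the row space of $C$. The difference $Q(y+z)-Q(z)$ is affine in $z$, and $C=(C|_{W_2})\Pi_{W_2}$. Hence $\Pi_{W_2}Q|_{V_2}+\Lambda_2$ has regular zeros $z_1,\ldots,z_{2N}$ for some affine $\Lambda_2:V_2\to W_2$.

Choose an affine function $\ell$ on $V_2$ that is positive at $N$ of these points and negative at the other $N$. Put $V'=V_2\oplus\mathbb Rv_0$ and $W'=W_2\oplus\mathbb Rw_0$, and define

$$\Phi_\delta(z,t)=\Pi_{W_2}Q(z+tv_0)+\Lambda_2(z)+\big(\sigma t^2+\delta\ell(z)\big)w_0.$$

This map has the required form. At $(z_i,0)$, the derivative of $\Phi_0$ has range $W_2$, and its kernel is a line with nonzero $t$-component. Thus each $(z_i,0)$ is a zero of $\Phi_0$ and a fold with normal $w_0$. By Corollary 2.1, $\Phi_\delta$ has type $N$ for small $\delta>0$. ∎

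## 4. Landscape analysis

For odd $m$, the leading map satisfies $DA(-x)=-DA(x)$. We show that this forces a large kernel somewhere. The use of K-theory for such questions goes back to Adams [13] and Adams, Lax and Phillips [14]. Causin [15] applied it to matrices of corank at most one, and Falikman, Friedland and Loewy [16] used the parity of determinantal degrees. We include a proof of the version needed here.

**Lemma 4.1.** *Let $k\ge1$ satisfy $k^2+k\log_2(2n)\le\lfloor(n-1)/2\rfloor$. If $M:S^{n-1}\to\mathbb R^{n\times n}$ is continuous and odd, then $\dim\ker M(x)\ge k$ for some $x$.*

*Proof.* Let $X=\mathbb{RP}^{n-1}\times(\mathbb{CP}^{n-1})^k$. Let $\xi$ be the complexified tautological bundle of the first factor, and let $L_1,\ldots,L_k$ be the tautological bundles of the other factors. In complex K-theory, $u=1-\xi$ satisfies $u^2=2u$ and has additive order $2^{\lfloor(n-1)/2\rfloor}$ [13, Theorem 7.3]. The projective bundle theorem [17] gives

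$$K(X)=K(\mathbb{RP}^{n-1})[y_1,\ldots,y_k]/(y_1^n,\ldots,y_k^n),\qquad y_i=L_i-1.$$

Since $M$ is odd, $x\otimes v\mapsto M(x)v$, for unit $x$, defines bundle maps $\xi\otimes L_i\to\mathbb C^n$. Orthogonal projection defines bundle maps $L_i\to L_l$ for $i<l$. Together they form a section of the dual of

$$E=\bigoplus_i(\xi\otimes L_i)^{\oplus n}\ \oplus\ \bigoplus_{i<l}L_i\otimes L_l^{-1}.$$

A zero of this section gives $k$ orthogonal lines in the complexification of $\ker M(x)$.

Suppose that there is no zero. Then $E$ has a trivial line summand, so $\sum_r(-1)^r[\bigwedge^rE]=0$. That is,

$$\prod_i(1-\xi L_i)^n\prod_{i<l}(1-L_iL_l^{-1})=0.$$

Since $-\xi(1-\xi L_i)=u+y_i$, multiplying by units gives $\prod_i(u+y_i)^n\det(y_i^{\,l-1})_{i,l=1}^k=0$. Taking the coefficient of $\prod_iy_i^{n-i}$, we obtain

$$\Delta_{n,k}\,u^{k^2}=2^{k^2-1}\Delta_{n,k}\,u=0,\qquad \Delta_{n,k}=\det\left[\binom n{i+l-1}\right]_{i,l=1}^k.$$

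Reverse the rows. The dual Jacobi–Trudi and hook-content formulas for the $k\times k$ partition [18, Chapter 7] give

$$|\Delta_{n,k}|=\prod_{i=0}^{k-1}\binom{n+i}{k}\Big/\binom{k+i}{k}.$$

By Kummer's theorem, a power of $2$ dividing $\binom{n+i}k$ is at most $n+i$. Hence the $2$-adic valuation of $\Delta_{n,k}$ is at most $k\log_2(2n)$. It follows that $\lfloor(n-1)/2\rfloor\le k^2-1+k\log_2(2n)$, a contradiction. ∎

**Lemma 4.2.** *Let $A$ be homogeneous of degree $d\ge2$, with $A(x_0)\ne0$ and $k=\dim\ker DA(x_0)\ge1$.*

*(i) An arbitrarily small homogeneous perturbation of $A$ makes $x_0$ a fold.*

*(ii) If $k$ is as large as in Lemma 3.3, there are homogeneous maps $A'$ of degree $d$ arbitrarily close to $A$ such that $A'-b$ has type $N(k)$ for some $b$.*

*Proof.* Put $V=\ker DA(x_0)$, $W=(\operatorname{range}DA(x_0))^\perp$ and $Q(z)=\frac12\Pi_WD^2A(x_0)(z,z)$ for $z\in V$. Euler's identity $DA(x_0)x_0=dA(x_0)$ shows that $x_0\notin V$. Choose a linear form $\lambda$ with $\lambda(x_0)=1$ and $\lambda|_V=0$, and a linear projection $\pi$ onto $V$ with $\pi x_0=0$. For linear $K:V\to W$ and quadratic $E:V\to W$, define

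$$\hat A(x)=A(x)+\lambda(x)^{d-1}K\pi x+\lambda(x)^{d-2}E(\pi x).$$

Then $D\hat A(x_0)=DA(x_0)+K\pi$ has kernel $\ker K$ and range $W^\perp\oplus\operatorname{range}K$. Moreover, $\frac12\Pi_WD^2\hat A(x_0)(z,z)=Q(z)+E(z)$ on $V$. For (i), take a small $K$ of corank one and a small $E$ that makes the second derivative in Definition 2.3 nonzero.

For (ii), take a small $E$ such that Lemma 3.3 applies to $Q+E$. This gives $V'$, $W'$ and $\Lambda(z)=Lz+\beta$. Take a small $K$ with kernel $V'$ and range $W\cap W'^\perp$. Let $\pi'$ be a projection onto $V'$ with $\pi'x_0=0$, and put

$$F_\varepsilon(x)=\hat A(x)+\varepsilon\lambda(x)^{d-1}L\pi'x-\hat A(x_0)+\varepsilon^2\beta.$$

The reduced map of Lemma 2.2 is $\Pi_{W'}(Q+E)|_{V'}+\Lambda$. Hence $F_\varepsilon$ has type $N(k)$ for small $\varepsilon>0$, and it has the form $A'-b$. ∎

**Theorem 4.1.** *There is an absolute constant $n_0$ such that the following holds for every odd $m\ge3$ and every $n\ge n_0$. For a generic semi-symmetric $\mathcal A_m$ there is a nonempty open cone $\mathcal C\subset\mathbb R^n$ with this property: for any $\mathcal A_2,\ldots,\mathcal A_{m-1}$ and all $b\in\mathcal C$ of sufficiently large norm (depending on the tensors), equation (1) has at least $2^{\sqrt n/1000}$ regular solutions, and (2) has at least $2^{\sqrt n/1000}$ spurious local minimizers with positive definite Hessian.*

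*Proof.* Let $k$ be the largest integer allowed in Lemma 4.1, and put $N=N(k)$. Then $k=(2^{-1/2}-o(1))\sqrt n$, so (7) gives

$$\log_2N=\left(\frac{\log_2(5/4)}{200\sqrt2}-o(1)\right)\sqrt n\ge\frac{\sqrt n}{1000}$$

for large $n$.

The leading maps $A$ with no nonzero real zero are dense. For each of them, Lemma 4.1 gives a unit vector at which $DA$ has corank at least $k$. Since $N(\cdot)$ is nondecreasing, Lemma 4.2(ii) shows that

$$\{A:\ A-b_0\text{ has type }N\text{ for some }b_0\}$$

is dense. This set is semialgebraic, so it contains a generic $A$.

Fix such $A$ and $b_0$. By Lemma 2.1, all polynomial maps of degree at most $d$ near $A-b_0$ have type $N$. For any lower-order tensors, $t^{-d}P(t\,\cdot)\to A$ as $t\to\infty$. Hence there is an open ball $B$ around $b_0$, independent of those tensors, such that $P-t^db'$ has type $N$ for all $b'\in B$ once $t$ is large. Take $\mathcal C=\{\tau b':\tau>0,\ b'\in B\}$. ∎

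**Remark 4.1.** An exceptional set is necessary. For the equations $x_i^d=b_i$ with $d$ even and $b\ge0$, every local minimizer of (2) is a solution. The theorem makes no claim about special subspaces, such as fully symmetric tensors, or about the width of $\mathcal C$. It is asymptotic, and we have not computed $n_0$. The next theorem covers every $n\ge2$.

**Theorem 4.2.** *Let $m\ge3$ and $n\ge2$. For generic $(\mathcal A_2,\ldots,\mathcal A_m)$, exactly one of the following holds.*

*(a) $J(x)$ is nonsingular for all $x$. For every $b$, equation (1) has a unique solution, which is the only stationary point of (2).*

*(b) For a nonempty open set of $b$, equation (1) is solvable and (2) has a trap.*

*For odd $m$, the generic alternative is (b). For even $m$, alternative (a) holds on a nonempty open set of coefficients.*

*Proof.* Suppose that $A$ has no nonzero real zero. Then $P$ is proper, and its Brouwer degree equals that of $A/\|A\|:S^{n-1}\to S^{n-1}$. For even $m$ this degree is odd, by Borsuk's theorem. For odd $m$ it is even, because preimages come in antipodal pairs.

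Let $\mathcal R$ be the set of such $P$ with $J$ nowhere singular. By Hadamard's global inverse theorem, each $P\in\mathcal R$ is a diffeomorphism. Since $\nabla f=J^\top F$, it satisfies (a). Its degree is $\pm1$, so $\mathcal R$ is empty for odd $m$.

Let $\mathcal T$ be the set of $P$ such that $P-b$ has type $1$ for some $b$. Its members satisfy (b) by Lemma 2.1. The set $\mathcal R\cup\mathcal T$ is semialgebraic, so it suffices to show that it is dense. Take $P\notin\mathcal R$ whose leading map has no nonzero real zero.

*Case 1: the degree is nonzero.* Some $J(x_0)$ is singular. A small change of the linear and quadratic terms makes $x_0$ a fold, with normal $w$, and keeps the degree. By Corollary 2.1 and Lemma 2.1, for small $\delta>0$ the map $P-b$ has a trap for all $b$ near $P(x_0)-\delta w$. Sard's theorem provides a regular value among these $b$. It is attained because the degree is nonzero. Thus the perturbed map lies in $\mathcal T$.

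*Case 2: the degree is zero.* Then $m$ is odd. The matrix $DA(x_0)$ is singular for some $x_0\ne0$. Otherwise $A/\|A\|$ would be a local diffeomorphism of the connected sphere and would have nonzero degree. By Lemma 4.2(i), we may assume that $x_0$ is a fold of $A$, with normal $w$. Since $A$ is even, $-x_0$ is a fold with the same value and the same normal.

The map $E(x)=\mathcal A_{m-1}x^{d-1}$ is odd. After a small change, $w^\top E(x_0)\ne0$. We have

$$\delta^dP(x/\delta)-A(x_0)=A(x)-A(x_0)+\delta E(x)+O(\delta^2).$$

Corollary 2.1 gives a trap near one of the points $\pm x_0$ and a regular zero near the other. Again the perturbed map lies in $\mathcal T$.

Finally, for even $m$ the map $P(x)=x+\|x\|^{d-1}x$ satisfies $J(x)\succeq(1+\|x\|^{d-1})I$. A sufficiently small change of coefficients changes $J(x)$ by at most $\frac12(1+\|x\|^{d-1})$ in norm. Hence $\mathcal R$ has nonempty interior. ∎

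We now return to ML-BFGS [1, Algorithm 1]. It takes Wolfe steps $s_i=-\alpha_iH_ig_i$, where $g_i=\nabla f(x_i)$. The matrix $H_i$ results from at most $\tilde m$ BFGS updates of an initial matrix with spectrum in a fixed interval $[\gamma_{\min},\gamma_{\max}]\subset(0,\infty)$. The updates use earlier pairs $(s_l,\tilde y_l)$ that passed the cautious test, where

$$\tilde y_l=g_{l+1}-g_l+\frac{\phi_l}{\|s_l\|^2}s_l,\qquad \phi_l=4\big(f(x_l)-f(x_{l+1})\big)+2(g_l+g_{l+1})^\top s_l.$$

**Corollary 4.1.** *Fix the parameters of ML-BFGS and a bound $\bar\alpha$. Every trap $x^*$, including those in Theorems 4.1 and 4.2, has a neighbourhood from which every run with stopping tolerance zero and $\alpha_i\le\bar\alpha$ converges to $x^*$ or stops there.*

*Proof.* Let $G=\nabla^2f(x^*)\succeq4\eta I$ with $\eta>0$. Choose $r$ so that $\|\nabla^2f-G\|\le\eta$ on the open ball $B_r$ around $x^*$. Integration by parts gives

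$$\phi_l=2\int_0^1(2t-1)\,s_l^\top\big(\nabla^2f(x_l+ts_l)-G\big)s_l\,dt.$$

For steps inside $B_r$, it follows that $\|\tilde y_l-Gs_l\|\le2\eta\|s_l\|$. Hence $s_l^\top\tilde y_l\ge2\eta\|s_l\|^2$, and $\|\tilde y_l\|/\|s_l\|$ is bounded. At most $\tilde m$ updates are used, so $H_i$ and $H_i^{-1}$ are uniformly bounded while $x_0,\ldots,x_i\in B_r$. Thus $\|x_{i+1}-x^*\|\le C\|x_i-x^*\|$ for a constant $C\ge1$.

For small $\vartheta>0$, the set $U=\{x\in B_r:f(x)<f(x^*)+\vartheta\}$ lies in $B_{r/C}$. Since $f$ decreases, induction shows that a run starting in $U$ stays in $U$. The bounds on $H_i$ keep the cosine between $s_i$ and $-g_i$ away from zero. Zoutendijk's condition then gives $g_i\to0$, and strong convexity on $B_r$ gives $x_i\to x^*$. ∎

## 5. The test problem with positive coupling

Example 1 of [1] takes $\mathcal A_r=\mathcal I_r+\mathcal E_r/(r-1)$, where $\mathcal I_r$ is the identity tensor and $\mathcal E_r$ is the all-ones tensor. Its right-hand side is $b=P(\tilde x)$ with $\tilde x_i=2i/(n(n+1))$. The generic theorems do not cover a specified family, so we analyze it directly.

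**Theorem 5.1.** *For this example, the following statements hold.*

*(i) If $m$ is even, then $\tilde x$ is the only stationary point of (2).*

*(ii) For each fixed odd $m\ge3$ there is $\theta\in(0,1)$ such that, as $n\to\infty$, the function (2) has at least $\big(\theta^{-\theta}(1-\theta)^{\theta-1}-o(1)\big)^n$ spurious local minimizers. For $m=3$ one may take $\theta=2/3$, which gives more than $1.88^n$ for large $n$.*

*Proof.* Put $S=\sum_ix_i$, $h(t)=\sum_{r=1}^dt^r$ and $\psi(S)=\sum_{r=1}^dS^r/r$. Then $P_i(x)=h(x_i)+\psi(S)$.

(i) Here $d$ is odd, so $\psi'>0$. Clearly $h'(t)>0$ for $t\ge0$. For $t<0$ we have $(1-t)^2h'(t)=1-(d+1)t^d+dt^{d+1}>0$. Hence $J=\operatorname{diag}(h'(x_i))+\psi'(S)\mathbf 1\mathbf 1^\top\succ0$. Thus $P$ is injective, and every stationary point solves (1).

(ii) Now $d$ is even. The only real zero of $\psi'$ is the simple zero $-1$. Therefore, for some $c>0$,

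$$\omega:=\psi(S)-\psi(-1)\ge c(S+1)^2. \tag{8}$$

Put $\Delta=\psi(1)-\psi(-1)\in(0,d]$. Since $\sum_i\tilde x_i=1$,

$$F_i(x)=h(x_i)-\Delta+\omega-h(\tilde x_i).$$

Choose $t_-<0<t_+$ with $h(t_\pm)=\Delta$. Differentiating $(t-1)h(t)=t^{d+1}-t$ gives the equality in

$$t_-h'(t_-)=(d+1)\Delta+(d-\Delta)\frac{t_-}{t_--1}>d\Delta\ge t_+h'(t_+)>0.$$

With $\theta=|t_-|/(t_++|t_-|)$, it follows that

$$\kappa:=\frac{\theta}{h'(t_+)}+\frac{1-\theta}{h'(t_-)}=\theta t_+\left(\frac1{t_+h'(t_+)}-\frac1{t_-h'(t_-)}\right)>0.$$

Let $\chi_\pm$ be the local inverses defined by $h(\chi_\pm(v))=\Delta+v$ and $\chi_\pm(0)=t_\pm$. Fix $a>0$ so small that, on $[-2a,2a]$, they have disjoint ranges, are $L$-Lipschitz, and satisfy $\theta\chi_+'+(1-\theta)\chi_-'\ge\kappa/2$.

Let $\nu$ be the largest integer with $S_0:=\nu t_++(n-\nu)t_-\le-Ld-2$. Then $S_0=O(1)$ and $\nu=\theta n+O(1)$. For each sign vector $\sigma$ with $\nu$ plus signs, consider the compact box

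$$X_\sigma=\{x:\ x_i=\chi_{\sigma_i}(v_i),\ |v_i|\le a\}.$$

For large $n$, the point with coordinates $t_{\sigma_i}-(1+S_0)/n$ lies in $X_\sigma$. It has $\omega=0$ and $F_i=O(1/n)$. Hence a minimizer $x$ of $f$ over $X_\sigma$ satisfies $\|F(x)\|=O(n^{-1/2})$, uniformly in $\sigma$.

At this minimizer, $v_i=e_i-\omega$, where $e_i=F_i(x)+h(\tilde x_i)=O(n^{-1/2})$. In particular, $0\le\omega\le2a$ for large $n$. Since $\sum_ih(\tilde x_i)\le d$, for large $n$ we get

$$S\le\sum_i\chi_{\sigma_i}(-\omega)+L\sum_i|e_i|\le S_0-\tfrac13\kappa n\omega+L\sqrt n\,\|F(x)\|+Ld.$$

Combining this with (8) gives

$$\tfrac13\kappa n\omega-\sqrt{\omega/c}\le-1+L\sqrt n\,\|F(x)\|. \tag{9}$$

The left side of (9) is at least $-3/(4c\kappa n)$, so $F(x)\ne0$ for large $n$. The right side is bounded, so $\omega=O(1/n)$ and $\max_i|v_i|\to0$. Thus $x$ lies in the interior of $X_\sigma$ and is a spurious local minimizer.

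The $\binom n\nu$ boxes are disjoint, and Stirling's formula gives the count. For $m=3$ we have $\Delta=2$, $t_+=1$ and $t_-=-2$. Hence $\theta=2/3$, and the base is $3/2^{2/3}>1.88$. ∎

## 6. Conclusion

For generic GSTEs with $m\ge3$ and $n\ge2$, the least-squares reformulation is free of spurious minimizers at all solvable right-hand sides only when the Jacobian is nowhere singular, and this requires even order. For odd order and large $n$, a generic leading tensor forces at least $2^{\sqrt n/1000}$ traps on an open set of solvable right-hand sides, whatever the lower-order tensors are. It remains open whether $\sqrt n$ can be replaced by a multiple of $n$ for fixed odd $m$, as it can for the test family of Section 5, and whether Theorem 4.1 holds within the class of fully symmetric tensors.

## References

1. Y. Xu, S. Liu, H. Cao, Modified limited-memory BFGS method with a cautious update for generalized semi-symmetric tensor equations, *J. Ind. Manag. Optim.*, **22** (2026), 4978–5000.
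2. C. Q. Lv, C. F. Ma, A Levenberg–Marquardt method for solving semi-symmetric tensor equations, *J. Comput. Appl. Math.*, **332** (2018), 13–25.
3. W. Yan, C. Ling, L. Ling, H. He, Generalized tensor equations with leading structured tensors, *Appl. Math. Comput.*, **361** (2019), 311–324.
4. F. Mannel, A globalization of L-BFGS and the Barzilai–Borwein method for nonconvex unconstrained optimization, arXiv:2401.03805.
5. R. Y. Zhang, J. Lavaei, R. Baldick, Spurious local minima in power system state estimation, *IEEE Trans. Control Netw. Syst.*, **6** (2019), 1086–1096.
6. C. Josz, Y. Ouyang, R. Y. Zhang, J. Lavaei, S. Sojoudi, A theory on the absence of spurious solutions for nonconvex and nonsmooth optimization, *Adv. Neural Inf. Process. Syst.*, **31** (2018), 2441–2449.
7. A. Edelman, E. Kostlan, How many zeros of a random polynomial are real?, *Bull. Amer. Math. Soc.*, **32** (1995), 1–37.
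8. R. N. Karasev, Multiplicity of continuous maps between manifolds, arXiv:1002.0660.
9. A. V. Pukhlikov, On the multiplicity of solutions of a system of algebraic equations, arXiv:1205.1995.
10. J. Bochnak, M. Coste, M. F. Roy, *Real algebraic geometry*, Berlin: Springer, 1998.
11. G. Kempf, L. Ness, The length of vectors in representation spaces, in *Algebraic geometry*, Lecture Notes in Math., **732**, Berlin: Springer, 1979, 233–243.
12. I. M. Gelfand, M. M. Kapranov, A. V. Zelevinsky, *Discriminants, resultants, and multidimensional determinants*, Boston: Birkhäuser, 1994.
13. J. F. Adams, Vector fields on spheres, *Ann. of Math.*, **75** (1962), 603–632.
14. J. F. Adams, P. D. Lax, R. S. Phillips, On matrices whose real linear combinations are nonsingular, *Proc. Amer. Math. Soc.*, **16** (1965), 318–322.
15. A. Causin, On the dimension of some real, bounded rank, matrix spaces, arXiv:0911.1810.
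16. D. Falikman, S. Friedland, R. Loewy, On spaces of matrices containing a nonzero matrix of bounded rank, *Pacific J. Math.*, **207** (2002), 157–176.
17. M. F. Atiyah, *K-theory*, New York: Benjamin, 1967.
18. R. P. Stanley, *Enumerative combinatorics*, Vol. 2, Cambridge: Cambridge University Press, 1999.
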